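# How Well Does Particle Filtering Plan with Too Few Particles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2021) bounded the number of particles with which a particle filter without resampling plans as well as exact inference in a partially observed linear system. We determine what the same planner does with fewer particles. Let the system be detectable, let the noise be smooth and strongly log-concave, and use $N=e^{RT}$ particles over $T$ steps. There are two sharp thresholds: the expansion rate $h$ of the dynamics and the mutual information rate $I>h$ between states and observations. For $R<h$, the state explodes under every Lipschitz policy. For $R\ge I$, the average linear-quadratic regret vanishes. In between, the planner follows a Poisson–Dirichlet average of draws from a tempered filter. Its average regret converges to a limit that we compute exactly, in closed form for Gaussian noise. In particular, the particle complexity of this planner is $e^{(I+o(1))T}$.

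## 1 Introduction

A controller that cannot see its state usually acts on an estimate. When the posterior mean is intractable, it can simulate $N$ trajectories, weight them by their likelihoods, and act on the weighted mean. Du et al. (2021) analyzed this planner in linear systems. They showed that its reward is close to that of exact inference once $N$ exceeds $1/p$ times factors describing accuracy and stability. Here $p$ is the likelihood of all the observations.

Since $1/p$ is typically exponential in the horizon, a long run leaves the range of this guarantee. Their lower bound does not say what happens next. It concerns an uncontrolled walk with a noiseless sensor, where all weights become zero. With a noisy sensor the planner keeps acting, and in their simulation it degrades gradually. We therefore ask:

> **What does the planner compute when it has too few particles, and how much reward does it lose?**

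**Our Contribution.** We answer this question in terms of the rate $R=\lim T^{-1}\log N$.

| Rate | Estimate late in the run | Closed loop |
|---|---|---|
| $R<h$ | a single, distant particle | explodes |
| $h<R<I$ | a random average of draws from a tempered filter | regret $\mathcal E(R)T+o(T)$ with $0<\mathcal E(R)<\infty$ |
| $R>I$ | the posterior mean | exponentially close to exact inference |

We give a formula for $\mathcal E$ and show that it vanishes like $(I-R)^2$. An average regret of $\epsilon$ therefore costs $e^{(I-\Theta(\sqrt\epsilon))T}$ particles, exponentially fewer than accurate importance sampling needs. Compared with Du et al., we assume time-invariant matrices and a narrower class of noise. Their lower bound is a single example, whereas our results are exact for every system in the class, stable or not.

**Main Challenge and Analysis Overview.** Below $I$, a few extreme particles carry the weight. Large deviation theory describes time averages along these particles, but the planner uses their endpoints. So we need the law of one coordinate of a path, conditioned on an exponentially rare event, in a random environment. In an unstable system that coordinate is exponentially large without the conditioning.

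We use three ideas.

1. Detectability makes the tempered posterior uniformly log-concave on path space, whatever the spectrum of the dynamics.
2. After adding one auxiliary variable, the rare event becomes the central section of a log-concave density in fixed dimension. Weak convergence then gives the required local limit theorem.
3. Up to a negligible term, the estimate is a mixture over $k$ of the plain averages of the $k$ best particles. This bounds its moments uniformly through the transition.

**Organization.** Section 2 sets up the problem. Section 3 treats $R>h$, Section 4 treats $R<h$, and Section 5 lists open questions. The Appendix proves the supporting statements.

### 1.1 Related Work

Chatterjee and Diaconis (2018) showed that about $e^{\mathrm{KL}}$ samples suffice for importance sampling and are necessary for some test function. Our result for $R>I$ is an instance of their principle. Their converse does not address a prescribed function such as the current state. Bickel et al. (2008) studied the collapse of weights at subexponential sample sizes. Resampling gives a different algorithm, which can be accurate uniformly in time (Del Moral and Guionnet, 2001; van Handel, 2009). Our lower bounds do not apply to it.

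The condensation of exponentially many weights is the freezing transition of the random energy model (Derrida, 1981; Bovier et al., 2002; Ben Arous et al., 2005). The closest statistical work we know is by Biroli and Mézard (2024), who find this transition in the sum defining a kernel density estimate. In source coding, a matching random codeword is known to have tilted empirical statistics (Dembo and Kontoyiannis, 2002; Kontoyiannis and Zamir, 2006). We borrow both pictures. We add the joint law of weights and endpoints for non-Gaussian, possibly unstable dynamics, a law of large numbers along one run, and the consequences for control.

The number $h$ is the threshold of the data-rate theorem (Nair and Evans, 2004); Li et al. (2026) give a version for sensors. Kostina and Hassibi (2019) study cost as a function of communication rate. These results do not apply here, because our planner sees real-valued observations and has no communication constraint. Beaudin et al. (2026) prove exponential sample bounds for planners that sample actions.

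## 2 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm and $|x|_M^2=x^\top Mx$. We write $\|\cdot\|_q$ for the $L^q$ norm, $\mathcal W_q$ for the Wasserstein distance, and $\mathrm{Ent}$ for differential entropy. For a measure $\pi$, let $\pi[f;E]=\int_Ef\,d\pi$. A matrix is *stable* if its spectral radius is below one. "With high probability" means with probability tending to one as $T\to\infty$.

**Problem Setup.** From a known $x_0\in\mathbb R^d$, the system evolves as
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad o_t=Cx_t+\zeta_t,$$
with independent noises $\xi_t\sim\mu$ and $\zeta_t\sim\eta$. The planner is Algorithm 1 of Du et al. It starts $N$ particles at $x_0$, draws independent $\xi_t^{(i)}\sim\mu$, and sets
$$x^{(i)}_{t+1}=Ax^{(i)}_t+Bu_t+\xi^{(i)}_t,\qquad w_t^{(i)}=\prod_{s=1}^t\eta(o_s-Cx_s^{(i)}),\qquad \hat y_t=\frac{\sum_iw^{(i)}_tx^{(i)}_t}{\sum_iw^{(i)}_t}.$$
It plays $u_t=g(\hat y_t)$. The *ideal process* $(x^*_t,u^*_t)$ has the same noises $\xi,\zeta$ and applies $g$ to the exact posterior mean.

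**Tempered Filters.** As Du et al. observed, the actions cancel when particles are compared with the true state. Extend $\omega_s=(\xi_{s-1},\zeta_s)$ to an i.i.d. sequence indexed by $\mathbb Z$. For a path $e=(e_{a+1},\dots,e_t)$, with $e_a=0$, define
$$H^\beta_{a,t}(e)=-\sum_{s=a+1}^t\Big[\log\mu(\xi_{s-1}+e_s-Ae_{s-1})+\beta\log\eta(\zeta_s-Ce_s)\Big].$$
Let $Z_{a,t}(\beta)=\int \exp(-H^\beta_{a,t})$ and $\pi^\beta_{a,t}=\exp(-H^\beta_{a,t})/Z_{a,t}(\beta)$. Let $\nu^\beta_{a,t}$ be the law of $e_t$ under $\pi^\beta_{a,t}$. We omit $a$ when $a=0$ and write $m_t^\beta$ for the mean of $\nu_t^\beta$. Thus $\nu^\beta_t$ is the filter with its likelihood raised to the power $\beta$, seen from the true state.

Given $\omega$, the paths $e^{(i)}_s=x^{(i)}_s-x_s$ are i.i.d. with law $\pi^0_t$. Their log-weights are $\ell_t(e^{(i)})$, where
$$\ell_t(e)=\sum_{s=1}^t\log\eta(\zeta_s-Ce_s).$$
Hence the estimation error $\hat e_t=\hat y_t-x_t$ does not depend on $g$. The estimation error of the ideal process is $m^1_t$, and $p=Z_T(1)$.

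**Poisson–Dirichlet Averages.** Let $\gamma_1<\gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, and let $X_j$ be independent draws from $\nu$. For $0<\beta<1$, let $\mathsf D(\beta,\nu)$ be the law of $\sum_jp_jX_j$, where $p_j=\gamma_j^{-1/\beta}/\sum_k\gamma_k^{-1/\beta}$. These weights satisfy $\mathbb E\sum_jp_j^2=1-\beta$ (Pitman and Yor, 1997). Let $\mathsf D(1,\nu)$ be the point mass at the mean of $\nu$.

## 3 Main Results

### 3.1 Regularity Assumptions

Both assumptions hold throughout the paper.

**Assumption 3.1.** The noises are centered, with densities $\mu=e^{-V}$ and $\eta=e^{-W}$. The functions $V,W$ are $C^2$, and $\kappa^{-1}\mathrm{Id}\preceq\nabla^2V,\nabla^2W\preceq\kappa\,\mathrm{Id}$ for some $\kappa$.

This allows skewed, non-Gaussian noise, for which the Kalman filter is not exact.

**Assumption 3.2.** We have $C\ne0$, and $(A,C)$ is detectable: $A-MC$ is stable for some $M$.

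Our thresholds are
$$h=\sum_{\lambda}\max(0,\log|\lambda|),\qquad I=\lim_{t\to\infty}\tfrac1t\,\mathrm{MI}(x_{1:t};o_{1:t}).$$
The sum runs over the eigenvalues of $A$ with multiplicity. The mutual information is computed with zero input. Tempering interpolates between these two numbers.

**Proposition 3.3.** Almost surely:

(a) For $0<\beta\le3$, the law $\nu^\beta_{a,t}$ converges in $\mathcal W_2$ as $a\to-\infty$. The limit $\bar\nu^\beta_t$ is stationary in $t$.

(b) The function $t^{-1}\log Z_t$ and its derivative converge locally uniformly on $(0,3)$ to a deterministic function $\psi$ and to $\psi'$. Consequently
$$t^{-1}\mathrm{KL}(\pi_t^\beta\|\pi_t^0)\to J(\beta):=\beta\psi'(\beta)-\psi(\beta).$$
Both $\psi'$ and $J$ are increasing and locally bi-Lipschitz.

(c) We have $J(0+)=h$ and $J(1)=I$. In particular, $h<I$.

Set $\beta(r)=J^{-1}(r)$ for $h<r<I$, and $\beta(r)=1$ for $r\ge I$. Let $\bar m^\beta$ and $\bar P^\beta$ be the mean and covariance of $\bar\nu^\beta_0$. Let $\Delta_\beta$ have conditional law $\mathsf D(\beta,\bar\nu_0^\beta)$ given $\omega$.

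### 3.2 Main Result for General Non-linear Policies

**Theorem 3.4.** Let $T^{-1}\log N\to R\in(h,\infty)$. For every measurable policy and every continuous $\varphi$ of at most quadratic growth,
$$\frac1T\sum_{t=1}^T\varphi(\hat y_t-x_t)\longrightarrow\int_0^1\mathbb E\,\varphi\big(\Delta_{\beta(R/\tau)}\big)\,d\tau\qquad\text{in probability.}$$

The proof also gives the limit law at individual times $t\approx\tau T$. Until time $(\log N)/I$, the planner reproduces exact inference. Afterwards it behaves as if it trusted its sensor less, at the level $\beta$ that solves $tJ(\beta)=\log N$. It also adds noise whose covariance is $1-\beta$ times that of the tempered filter.

### 3.3 Main Result for Linear Policies

Let $(A,B)$ be stabilizable and let $Q_x,Q_u\succ0$. Let $S$ be the stabilizing solution of the Riccati equation
$$S=Q_x+A^\top SA-G^\top\Omega G,\qquad \Omega=Q_u+B^\top SB,\qquad G=-\Omega^{-1}B^\top SA.$$
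Take $g(x)=Gx$ and put $\Lambda=G^\top\Omega G$. The planner's cost is
$$\mathcal C_T=\sum_{t=0}^{T-1}\big(|x_t|^2_{Q_x}+|u_t|^2_{Q_u}\big)+|x_T|_S^2,$$
and $\mathcal C_T^*$ is the cost of the ideal process.

**Theorem 3.5 (Rate–regret law).** If $T^{-1}\log N\to R\in(h,\infty)$, then in probability
$$\frac{\mathcal C_T-\mathcal C_T^*}{T}\longrightarrow\mathcal E(R)=\int_0^1\rho\big(\beta(R/\tau)\big)\,d\tau<\infty,$$
where
$$\rho(\beta)=\mathbb E|\bar m^\beta-\bar m^1|^2_\Lambda+(1-\beta)\,\mathbb E\operatorname{tr}(\Lambda\bar P^\beta).$$
We have $\mathcal E(R)=0$ for $R\ge I$. If $G\neq0$, then $\mathcal E(R)>0$ for $h<R<I$, and $\mathcal E(R)=\Theta((I-R)^2)$ as $R\uparrow I$.

The two terms of $\rho$ are the costs of underusing the sensor and of relying on a few particles.

We can also identify the particle complexity under the criterion of Du et al. Call a reward *1-Lipschitz* if it is so for the distance $\sum_t|x_t-x_t'|+\sum_t|u_t-u_t'|$.

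**Corollary 3.6.** Let $g(x)=Gx$ for any $G\ne0$ with $A+BG$ stable, and fix $\epsilon,\delta\in(0,1)$. Let $N^*(T)$ be the least integer with the following property: for every $N\ge N^*(T)$ and every 1-Lipschitz reward, the two processes earn rewards within $\epsilon$ of each other with probability at least $1-\delta$. Then
$$N^*(T)=e^{(I+o(1))T}.$$

For comparison, $\psi'(1)=-\mathrm{Ent}(\eta)$, because the true path is a draw from the posterior. So $T^{-1}\log(1/p)\to I+\mathrm{Ent}(\eta)$. The proof of Du et al. takes likelihoods to be at most one, and then $\mathrm{Ent}(\eta)>0$.

For Gaussian noise, one Riccati equation gives the whole curve.

**Corollary 3.7.** Let $\mu=\mathcal N(0,Q)$ and $\eta=\mathcal N(0,\Sigma)$. Define $P_\beta\succ0$ and $L(\beta)$ by
$$P_\beta^{-1}=(AP_\beta A^\top+Q)^{-1}+\beta C^\top\Sigma^{-1}C,\qquad L(\beta)=\tfrac12\log\frac{\det(AP_\beta A^\top+Q)}{\det P_\beta}.$$
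With primes denoting derivatives in $\beta$,
$$J(\beta)=L-\beta(1-\beta)(\beta L')',\qquad \rho(\beta)=\operatorname{tr}\Big(\Lambda\big[P_\beta-P_1+(1-\beta)(\beta P_\beta)'\big]\Big).$$

As an example, take $A=B=C=Q=\Sigma=1$. This is the system simulated by Du et al., with Gaussian steps in place of coin flips. Here $\beta=1/(P^2+P)$ with $P\ge(\sqrt5-1)/2$, and
$$J=\tfrac12\log\Big(1+\frac1P\Big)-\frac{P^2+P-1}{(2P+1)^3},\qquad \mathbb E\Delta_\beta^2=P+\frac{P(P^2+P-1)}{(P+1)(2P+1)}.$$
To exponential order, $N^*(T)$ is the $T$-th power of the golden ratio, while $1/p$ is about $6.69^T$. As $R\downarrow0$, the limiting average squared error is asymptotic to $9/(32R)$.

### 3.4 Proof of Main Results

Fix $b\in(0,1)$. When $R>h$, choose it so that $J(b)<R$. The positive constants $c,K$ may change from line to line. They depend on the system and on fixed parameters such as $b$ and $R$.

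For a constant $\theta\in(0,1)$ specified in Lemma B.1, we measure the size of the noise near time $s$ by
$$\Gamma_s=1+\sum_{r\in\mathbb Z}\theta^{|r-s|/4}|\omega_r|.$$
This sequence is stationary, has all moments, and satisfies $\Gamma_r\le\theta^{-|r-s|/4}\Gamma_s$. Call $\omega$ *typical* if Proposition 3.3 holds and $\sum_{s=1}^T\Gamma_s^4=O(T)$. Almost every $\omega$ is typical.

The first lemma says that tempered posteriors depend only locally on the noise.

**Lemma 3.8 (Locality).** Let $\beta,\beta'\in[b,3]$.

(a) We have $c\,\mathrm{Id}\preceq\nabla^2H^\beta_{a,t}\preceq K\,\mathrm{Id}$, and $\|e_s\|_4\le K\Gamma_s$ under $\pi^\beta_{a,t}$.

(b) For $a'\le a<t$, $\ \mathcal W_2(\nu^\beta_{a,t},\nu^{\beta'}_{a',t})\le K\Gamma_t\big(|\beta-\beta'|+\theta^{(t-a)/2}\big)$.

(c) For $s<t$, the laws of $\ell_s$ under $\pi_t^\beta(\cdot\mid e_{s+1}=x)$ and under $\pi^\beta_s$ are within $\mathcal W_1$-distance $K(\Gamma_s+|x|)^2$.

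(d) Under $\pi_t^\beta$, $\operatorname{Var}\ell_t\ge ct$, and $\operatorname{Var}\ell_s\le K\sum_{r=1}^t\Gamma_r^2$ for $s\le t$.

Next we describe a particle whose weight is unusually large. Put
$$F_t(y)=\pi^0_t(\ell_t>y),\qquad v_t(\beta)=\pi_t^\beta[\ell_t]-1/\beta.$$
The function $v_t$ is continuous and increasing. The function $F_t$ is continuous, because $\ell_t$ is strictly concave along some direction.

**Lemma 3.9 (Level sets).** Let $\beta\in[b,3]$, $v=v_t(\beta)$ and $\sigma^2=\operatorname{Var}_{\pi_t^\beta}\ell_t+\beta^{-2}$. For every $z\in\mathbb R$:

(a) We have $c\le\sigma F_t(v)\exp\mathrm{KL}(\pi^\beta_t\|\pi^0_t)\le K$. For every event $E$,
$$\pi_t^0(E,\ \ell_t>v+z)\le K\sigma e^{-\beta z}F_t(v)\,\pi_t^\beta(E).$$

(b) We have $\pi_t^0\big[1+|e_t-m_t^\beta|^4;\ \ell_t>v+z\big]\le Ke^{-\beta z}F_t(v)$.

(c) Let $t\to\infty$ along a sequence on which $\Gamma_t$ is bounded, $\beta_t\to\beta$ in $[b,3]$, and $\nu_t^{\beta_t}\to\nu$ weakly. With $v=v_t(\beta_t)$,
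$$\pi^0_t(e_t\in\cdot\,,\ \ell_t>v+z)/F_t(v)\to e^{-\beta z}\nu\quad\text{weakly.}$$

The remaining lemmas concern the estimate itself.

**Lemma 3.10 (Early times).** Fix $\delta>0$ and a typical $\omega$, and suppose $\liminf T^{-1}\log N>0$. With high probability, $|\hat e_t-m_t^1|\le e^{-cT}$ for all $t\le T$ such that $t(I+\delta)\le\log N$.

**Lemma 3.11 (Moments).** Let $R>h$ and fix a typical $\omega$. There are high-probability events $\mathcal G_T$ such that $\mathbb E[|\hat e_t|^4\mathbf 1_{\mathcal G_T}\mid\omega]\le K\Gamma_t^4$ for all $t\le T$.

**Lemma 3.12 (Two times).** Let $R>h$ and $0<\tau_1<\tau_2\le1$, with $R/\tau_j\ne I$. Then $(\hat e_{\lceil\tau_1T\rceil},\hat e_{\lceil\tau_2T\rceil})$ converges in law to a pair of independent variables distributed as $\Delta_{\beta(R/\tau_1)}$ and $\Delta_{\beta(R/\tau_2)}$.

*Proof of Theorem 3.4.* The time average equals $\int_0^1\varphi(\hat e_{\lceil\tau T\rceil})\,d\tau$. For bounded $\varphi$, Lemma 3.12 and dominated convergence show that its mean has the stated limit and that its variance tends to zero.

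By Lemma 3.11, $T^{-1}\sum_t|\hat e_t|^4$ is bounded in probability. By Jensen's inequality and Lemma 3.8(a), $\mathbb E|\Delta_\beta|^4\le K$ for $\beta\in[b,1]$. Truncation therefore extends the result to $\varphi$ of quadratic growth. ∎

*Proof of Theorem 3.5.* Completing the square gives
$$\mathcal C_T=|x_0|_S^2+\sum_{t<T}\Big(|\hat e_t|_\Lambda^2+|\xi_t|_S^2+2\xi_t^\top S(Ax_t+Bu_t)\Big).$$
The same identity holds for $\mathcal C_T^*$, with $m_t^1$ in place of $\hat e_t$.

We have $x_{t+1}=(A+BG)x_t+BG\hat e_t+\xi_t$ with $A+BG$ stable. By Theorem 3.4, $\sum_t(|x_t|^2+|u_t|^2)$ is $O(T)$ in probability. The cross terms thus form a martingale with predictable variation $O(T)$, and their sum is $o(T)$ in probability. The same holds for the ideal process.

By Lemma 3.8(b) and the ergodic theorem, $T^{-1}\sum_t|m^1_t|_\Lambda^2\to\mathbb E|\bar m^1|_\Lambda^2$. Moreover,
$$\mathbb E|\Delta_\beta|^2_\Lambda=\mathbb E|\bar m^\beta|_\Lambda^2+(1-\beta)\,\mathbb E\operatorname{tr}(\Lambda\bar P^\beta)=\mathbb E|\bar m^1|^2_\Lambda+\rho(\beta).\tag{1}$$
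For the second equality, note that $m_t^\beta-m_t^1$ is a function of the observations. It is therefore orthogonal to the posterior-mean error $m^1_t$, and Lemma 3.8(b) lets us pass to the limit in $L^2$. Theorem 3.4 now gives the formula for $\mathcal E$.

For $\beta\in[b,1]$, Lemma 3.8(a) and Lemma A.1 give $c\,\mathrm{Id}\preceq\bar P^\beta\preceq K\,\mathrm{Id}$. The lower bound holds because each unit projection of $e_t$ has a bounded density, given the remaining coordinates. Lemma 3.8(b) bounds the first term of $\rho$ by $K(1-\beta)^2$. So $\rho(\beta)=\Theta(1-\beta)$ when $G\ne0$. Since $J$ is bi-Lipschitz on $[b,1]$, $\mathcal E(R)$ is comparable to
$$\int_0^1(I-R/\tau)_+\,d\tau=I-R-R\log(I/R)\qquad\text{for }J(b)<R<I.$$
This is positive, and is of order $(I-R)^2$ as $R\uparrow I$. ∎

*Proof of Corollary 3.6.* The two processes satisfy
$$x_{t+1}-x^*_{t+1}=(A+BG)(x_t-x_t^*)+BG(\hat e_t-m_t^1).$$
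Take any $\delta'>0$ and any sequence $N\ge e^{(I+\delta')T}$. By Lemma 3.10, the states and actions of the two processes are exponentially close with high probability. This gives the upper bound.

For the lower bound, take $h<R<I$ and the 1-Lipschitz reward
$$-(1+\|G\|)^{-1}\Big(\sum_{t=1}^{T-1}|u_t-Gx_t|^2\Big)^{1/2}.$$
Apply Theorem 3.4 and (1) with $\Lambda=G^\top G$. The two rewards differ by at least $c\sqrt T$ with high probability. ∎

## 4 Lower Bound

Below $h$, no Lipschitz policy keeps the state under control. Split $\mathbb R^d=E_-\oplus E_0\oplus E_+$ into the invariant subspaces of $A$ for eigenvalues of modulus less than, equal to, and greater than one. Superscripts denote components.

Under $\pi_t^0$, the vector $e_t^+$ is $A^{t-1}$ times the $E_+$ component of the first simulated noise, plus an independent term. Hence
$$\text{under }\pi_t^0,\quad e_t^+\text{ has density at most }Ke^{-ht}.\tag{2}$$

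**Theorem 4.1.** If $T^{-1}\log N\to R<h$ and $g$ is Lipschitz, then $|x_T|\ge e^{cT}$ with high probability, for some $c>0$.

*Proof.* Choose $\alpha>0$ with $R+d\alpha<h$. Let $r=\lceil(1-\epsilon)T\rceil$ for a small $\epsilon>0$. Put $W_0=W-\min W$ and
$$D_t(e)=\Big(\sum_{s=1}^tW_0(\zeta_s-Ce_s)\Big)^{1/2}.$$
The weights are proportional to $\exp(-D_t^2)$. Since $|\nabla W_0|^2\le2\kappa W_0$, the function $D_t$ is $K$-Lipschitz in the path.

*Every particle fits badly.* With high probability, all true and simulated noises have norm at most $T$, and then $|e^{(i)}_t|\le e^{KT}$ for all $i$ and $t$. By (2), the chance that $|e_t^{(i)}|\le e^{\alpha T}$ for some $i$ and some $t\in[r,T]$ is at most $KTNe^{d\alpha T-hr}$. This tends to zero when $\epsilon$ is small. The detectability inequality (3) in Appendix B.1 and the quadratic growth of $W_0$ then give $D_t(e^{(i)})\ge e^{\alpha T/2}$ for all $i$ and all $t\in[r,T]$.

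*One particle dominates.* We may assume $N\ge2$. Fix a typical $\omega$. The function $\Phi(y)=\pi_t^0(D_t^2\le y)$ is log-concave by Lemma A.2. Lemma 3.9(a) at $\beta=1$ gives $\Phi(KT)\ge e^{-KT}$. By concavity of $\log\Phi$, for $y\ge e^{\alpha T}$,
$$\log\Phi(y)-\log\Phi\big((1-T^{-3})y\big)\le T^{-3}y\cdot\frac{KT}{y-KT}=O(T^{-2}).$$

Condition on the second smallest value $y$ of $D_t^2$ among the particles. The smallest value has distribution function $\Phi/\Phi(y)$, so it exceeds $(1-T^{-3})y$ with probability $O(T^{-2})$. Take a union bound over $t\in[r,T]$. With high probability, at each such time some particle $i_t$ has a value of $D_t$ at least $e^{\alpha T/3}$ below all the others.

*The planner ignores recent noise.* Run the system again with $\xi_r$ replaced by an independent copy $\xi'_r$, keeping all other randomness. Each $e_s^{(i)}$ with $s>r$ changes by $A^{s-r-1}(\xi_r-\xi_r')$. So with high probability each $D_t$ changes by at most $KT^2e^{K\epsilon T}$, which is below $e^{\alpha T/4}$ for small $\epsilon$. The same particle $i_t$ then dominates in both runs, and in both runs $|\hat y_t-x_t^{(i_t)}|\le e^{-T^2}$.

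The difference $\delta_t$ between a particle's positions in the two runs is the same for all particles. With $L_g$ the Lipschitz constant of $g$,
$$\delta_r=0,\qquad |\delta_{t+1}|\le\|A\||\delta_t|+\|B\|L_g\big(|\delta_t|+2e^{-T^2}\big).$$
Thus $|\delta_T|\le e^{KT-T^2}$, while
$$x_T-x_T'=A^{T-r-1}(\xi_r-\xi'_r)+\delta_T.$$
Since $h>0$ and $\xi_r-\xi_r'$ has a density, this vector has norm above $2e^{cT}$ with high probability.

Finally, $x_T$ and $x_T'$ are i.i.d. given the shared randomness. Jensen's inequality gives
$$\Pr\big[|x_T|\le e^{cT}\big]^2\le\Pr\big[|x_T|\le e^{cT},\ |x_T'|\le e^{cT}\big]\to0.\qquad∎$$

## 5 Conclusion

For this planner, stability and optimality require different exponential numbers of particles, and between the two thresholds the regret follows an exact law. Three questions remain open.

**Critical Rates.** We have not treated $R=h$, which includes subexponential budgets in stable systems. We also do not know the second-order term of $\log N^*(T)$.

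**Expected Cost.** Our limits hold in probability. In an unstable system, rare runs can be exponentially expensive, so the expected cost may have a different threshold.

**Discrete Noise.** Inequality (2) needs a density. For coin-flip noise in a scalar unstable system, the rescaled state converges to a Bernoulli convolution. We expect its dimension to enter the lower threshold.

# Appendix

## A Probability Tools

**Lemma A.1.** Let $\pi\propto e^{-H}$ on $\mathbb R^k$, with $c\,\mathrm{Id}\preceq\nabla^2H\preceq K\,\mathrm{Id}$. Then $\operatorname{Var}_\pi f\le c^{-1}\pi[|\nabla f|^2]$ (Brascamp and Lieb, 1976). By Taylor expansion at the mode, the density is at most $(K/2\pi)^{k/2}$.

**Lemma A.2.** Marginals of log-concave functions are log-concave (Prékopa's theorem). A log-concave density on $\mathbb R^k$ with mean zero and identity covariance is at most $K_ke^{-c_k|x|}$ (Kim and Samworth, 2016). For $k=1$, it is at most $1$ everywhere and at least $1/8$ at zero (Lovász and Vempala, 2007).

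**Lemma A.3** (Cule and Samworth, 2010, Proposition 2; Rockafellar, 1970, Theorem 10.8). Suppose log-concave densities converge weakly to a law with a density. Then the limit is log-concave, and the densities converge uniformly on compact subsets of the interior of its support.

**Lemma A.4** (von Bahr and Esseen, 1965). For independent centered real variables and $1\le q\le2$, $\ \mathbb E|\sum_iX_i|^q\le2\sum_i\mathbb E|X_i|^q$.

## B Deferred Proofs

### B.1 Locality

We use a synchronous Langevin coupling, a standard device for convex lattice models (Funaki and Spohn, 1997).

**Lemma B.1.** Let $H,H'$ be potentials on $(\mathbb R^d)^n$ with Hessians between $c\,\mathrm{Id}$ and $K\,\mathrm{Id}$, and let $\nabla^2H$ be block tridiagonal. Put $\theta=(1+c/(4K))^{-1}$. There is a coupling $(e,e')$ of the laws proportional to $\exp(-H)$ and $\exp(-H')$ such that, for all $s$ and all $q\ge1$,
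$$\|e_s-e_s'\|_q\le\frac2c\sum_r\theta^{|r-s|}\,\|\nabla_r(H-H')(e')\|_q.$$

*Proof.* Run the two stationary Langevin diffusions with the same Brownian motion. Their difference satisfies
$$\dot\delta=-\bar H\delta-\nabla(H-H')(e'),$$
where $\bar H$ is an average of Hessians of $H$. Let $\Theta=\operatorname{diag}(\theta^{|r-s|})_r$. Tridiagonality gives
$$\|\Theta\bar H\Theta^{-1}-\bar H\|\le2K(\theta^{-1}-1)=c/2.$$
Hence $\frac d{d\tau}|\Theta\delta|\le-\frac c2|\Theta\delta|+|\Theta\nabla(H-H')(e')|$. Integrate, take $L^q$ norms, and pass to a weak limit point of the joint law as $\tau\to\infty$. ∎

*Proof of Lemma 3.8.* (a) For any path $f$ with $f_a=0$,
$$f_s=(A-MC)f_{s-1}+(f_s-Af_{s-1})+MCf_{s-1}.$$
Since $A-MC$ is stable, Young's convolution inequality gives
$$\sum_s|f_s|^2\le K\sum_s\big(|f_s-Af_{s-1}|^2+|Cf_s|^2\big).\tag{3}$$
With Assumption 3.1 this proves the Hessian bounds, which fix $\theta$.

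Apply Lemma B.1 with $H=H_{a,t}^\beta$ and $H'=c|e|^2/2$. The $r$-th gradient difference has $L^4$ norm at most $K(1+|\omega_r|+|\omega_{r+1}|)$. The moment bound follows.

(b) Take $H=H_{a',t}^{\beta'}$ and $H'=H^\beta_{a,t}+\frac c2\sum_{a'<r\le a}|e_r|^2$. By (a), the $r$-th gradient difference has $L^2$ norm at most $K\Gamma_r$ for $r\le a+1$, and at most $K|\beta-\beta'|\Gamma_r$ otherwise. Apply Lemma B.1 at $s=t$ and use $\Gamma_r\le\theta^{-(t-r)/4}\Gamma_t$.

(c) Given $e_{s+1}=x$, the path $e_{1:s}$ has potential $H=H_s^\beta+V(\xi_s+x-Ae_s)$. Lemma B.1 with $H'=H^\beta_s$ gives
$$\|e_r-e_r'\|_2\le K\theta^{s-r}(\Gamma_s+|x|).$$
The $r$-th summands of $\ell_s(e)$ and $\ell_s(e')$ differ by at most $K(1+|\zeta_r|+|e_r'|+|e_r-e'_r|)\,|e_r-e_r'|$. Apply Cauchy–Schwarz and sum over $r$.

(d) The upper bound follows from (a) and Lemma A.1. For the lower bound, fix a unit vector $w$ with $Cw\ne0$. Condition on everything except the coordinates $w^\top e_s$ with $s$ odd. These coordinates become independent, with densities at most $K$.

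Now $\ell_t$ is a sum of functions of one coordinate each, with second derivatives at most $-c$. Such a function lies in a given interval of length $\epsilon$ only on a set of measure at most $K\sqrt\epsilon$. So each summand has conditional variance at least $c$. ∎

### B.2 The Rate Function

*Proof of Proposition 3.3.* Part (a) follows from Lemma 3.8(b), since $b$ is arbitrary.

(b) We have
$$H^\beta_{a,t}-H^\beta_{a,s}-H^\beta_{s,t}=V(\xi_s+e_{s+1}-Ae_s)-V(\xi_s+e_{s+1}).$$
Apply Jensen's inequality under $\pi^\beta_{a,t}$ and under $\pi^\beta_{a,s}\otimes\pi^\beta_{s,t}$. With Lemma 3.8(a), this gives
$$|\log Z_{a,t}-\log Z_{a,s}-\log Z_{s,t}|\le K\Gamma_s^2.$$
Also $|\log Z_{s-1,s}|\le K\Gamma_s^2$, by Jensen's inequality and because $W$ is bounded below.

Cut time into blocks of length $n$. The ergodic theorem gives
$$\limsup_t\big|t^{-1}\log Z_t-n^{-1}\mathbb E\log Z_n\big|\le K/n.$$
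Hence $t^{-1}\log Z_t(\beta)$ has a deterministic almost sure limit for each rational $\beta$.

By Lemma 3.8(d), the second derivative of $t^{-1}\log Z_t$ eventually lies in $[c,K]$ on $[b,3]$. This gives locally uniform convergence of the functions and their derivatives, and shows that $\psi'$ is locally bi-Lipschitz. The claims about $J$ follow from $\mathrm{KL}(\pi_t^\beta\|\pi_t^0)=\beta\pi_t^\beta[\ell_t]-\log Z_t$ and $dJ=\beta\,d\psi'$. The limits also hold in $L^1$, because $|\log Z_t|$ and $|\pi_t^\beta[\ell_t]|$ are at most $K\sum_{s=1}^t\Gamma_s^2$.

(c) At $\beta=1$, the expected divergence is the mutual information. So $J(1)=I$.

Under $\pi_t^\beta$, the vector $e_t^+$ has bounded covariance, hence entropy at most $K$. By (2) and data processing, $\mathrm{KL}(\pi_t^\beta\|\pi_t^0)\ge ht-K$. So $J\ge h$.

It remains to show $\psi(0+)\ge-h$. This suffices, because $\psi$ is convex and $\psi(\beta)\le-\beta\min W$, so $\psi(0+)$ is then finite. It follows that $\beta\psi'(\beta)\le\psi(2\beta)-\psi(\beta)\to0$, and hence $J(0+)\le h$.

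We construct a trial law for the error path. Let $A_0=A|_{E_0}$, and set
$$\mathsf G_n=\sum_{k=1}^nA_0^{-k}(A_0^{-k})^\top,\qquad M_0=\mathrm{Id},\qquad M_k=-(A_0^{-k})^\top\mathsf G_n^{-1}\quad(1\le k\le n).$$
Then $\sum_{k=0}^nA_0^{-k}M_k=0$ and $\sum_{k=1}^n\|M_k\|_F^2=\operatorname{tr}\mathsf G_n^{-1}$. No nonzero orbit of $(A_0^{-1})^\top$ tends to zero, so $\operatorname{tr}\mathsf G_n^{-1}\to0$ by Dini's theorem.

Let $\xi'$ be an independent copy of $\xi$, and put $\delta_s=\xi'_s-\xi_s$. Define a stationary square-integrable path $f$ by
$$f_s^-=\sum_{j\ge0}A^j\delta^-_{s-1-j},\qquad f_s^0=\sum_{j=0}^{n-1}\sum_{k=0}^jA_0^{j-k}M_k\delta^0_{s-1-j},\qquad f_s^+=-\sum_{j\ge0}A^{-j-1}\delta^+_{s+j}.$$
It satisfies $\xi_s+f_{s+1}-Af_s=\xi_s'+z_s$, where $z_s=\sum_{k=1}^nM_k\delta^0_{s-k}$ is centered and independent of $\xi_s'$. Thus
$$\mathbb EV(\xi_s'+z_s)\le\mathrm{Ent}(\mu)+K\operatorname{tr}\mathsf G_n^{-1}.$$

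Condition on $\omega$ and on all of $\xi'$ except
$$(\xi_0')^-,\ (\xi_0')^0,\ \xi'_1,\dots,\xi'_{t-1},\ (\xi'_t)^+.$$
The path $f_{1:t}$ is an affine function of these variables. The map is block triangular in each spectral component, with diagonal blocks $\mathrm{Id}$, $\mathrm{Id}$ and $-(A|_{E_+})^{-1}$. Its determinant therefore has modulus $e^{-ht}$, up to a constant factor. Conditioning reduces entropy, so
$$\mathrm{Ent}(f_{1:t}\mid\omega)\ge t\,\mathrm{Ent}(\mu)-ht-K.$$

The Gibbs variational inequality gives $\mathbb E\log Z_t(\beta)\ge\mathrm{Ent}(f_{1:t}\mid\omega)-\mathbb EH_t^\beta(f_{1:t})$. Dividing by $t$, we obtain
$$\psi(\beta)\ge-h-K\operatorname{tr}\mathsf G_n^{-1}-K_n\beta,$$
with constants independent of $\beta$. Let $\beta\downarrow0$ and then $n\to\infty$. ∎

### B.3 Particles with Large Weights

*Proof of Lemma 3.9.* Draw $e\sim\pi^\beta_t$ and an independent standard exponential variable $\mathsf E$. Set $U=\ell_t(e)-\mathsf E/\beta$, as in slice sampling (Neal, 2003). Then $U$ has mean $v$ and variance $\sigma^2$. The pair $(U,e)$ has density
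$$\beta e^{\beta y}\,\mathbf 1\{y<\ell_t(e)\}\,\pi_t^0(e)/Z_t(\beta),$$
which is log-concave because $\ell_t$ is concave. So $(U,e_t)$ has a log-concave density $f$, and
$$\pi_t^0(\ell_t>y,\ e_t\in dx)=\beta^{-1}Z_t(\beta)\,e^{-\beta y}f(y,x)\,dx.\tag{4}$$

(a) By Lemma A.2, the density of $U$ at $v$ lies in $[1/(8\sigma),1/\sigma]$. Integrating (4) gives the first claim. The second then follows from
$$\pi_t^0(E,\ \ell_t>y)\le Z_t(\beta)e^{-\beta y}\pi_t^\beta(E).$$

(b) Let $Y=(U-v)/\sigma$, and let $X$ be a coordinate of $e_t-m_t^\beta$. Write $X=a_1Y+a_2X'$, where $(Y,X')$ has identity covariance. By Lemma A.1, $a_1^2+a_2^2\le K$. The exponential bound of Lemma A.2, applied to $(Y,X')$, gives
$$\int\big(1+|x-m^\beta_t|^4\big)f(y,x)\,dx\le K/\sigma\qquad\text{for every }y.$$
Insert this in (4) and use (a).

(c) By Lemma 3.8(c), the conditional law of $Y$ given $e_t=x$ is within $\mathcal W_1$-distance $K(\Gamma_t+|x|)^2/\sigma$ of a law that does not depend on $x$. By Lemma 3.8(d), $\sigma\to\infty$. So every subsequential weak limit of $(Y,e_t)$ is a product $q\otimes\nu$.

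Both factors have bounded densities, by Lemmas A.1 and A.2. The factor $q$ is centered and log-concave, so zero is interior to its support. By Lemma A.3, the joint density at $(z/\sigma,x)$ tends to $q(0)\nu(x)$ for $\nu$-almost every $x$. Likewise, the density of $Y$ tends to $q(0)>0$ at both $z/\sigma$ and $0$. Scheffé's lemma and (4) give the claim. ∎

### B.4 The Estimate

In this subsection $\omega$ is fixed and typical, until the last paragraph. We write $\ell^i=\ell_t(e^{(i)})$. Terms $o(T)$ are uniform in $t\le T$. By Lemma 3.9(a) and Proposition 3.3, uniformly for $\beta\in[b,2]$,
$$v_t(\beta)=t\psi'(\beta)+o(T),\qquad\log F_t(v_t(\beta))=-tJ(\beta)+o(T).\tag{5}$$

*Proof of Lemma 3.10.* Since $\psi'(1)-\psi(1)=I$, we can choose $q\in(1,2]$ with
$$\psi(q)-q\psi(1)\le(q-1)(I+\delta/2).$$
The vectors $Y_i=\exp(\ell^i)\,(1,e_t^{(i)})/Z_t(1)$ have mean $(1,m_t^1)$, and
$$\mathbb E|Y_i|^q\le K\Gamma_t^2\,Z_t(q)/Z_t(1)^q\le e^{(q-1)(I+\delta/2)t+o(T)}.$$
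By Lemma A.4, the $q$-th central moment of their average is at most $KN^{1-q}\,\mathbb E|Y_1|^q$. For the stated times this is at most $e^{-cT}$. Apply Markov's inequality and a union bound over $t$, and then take the ratio of the coordinates. ∎

*Proof of Lemma 3.11.* Choose $b'\in(b,1)$ with $J(b')<R$, and $\delta>0$ with $I+\delta<J(2)$. Lemmas 3.10 and 3.8(a) cover the times with $t(I+\delta)\le\log N$. The other times satisfy $t\ge cT$ and
$$tJ(b')+cT\le\log N\le tJ(2)-cT.$$
By (5), two things hold with probability $1-e^{-cT}$. No $\ell^i$ exceeds $v_t(2)$, and at least $NF_t(v_t(b'))/2$ of them exceed $v_t(b')$. The latter gives
$$\sum_i\exp(\ell^i)\ge Ne^{t\chi(b')+o(T)},\qquad\text{where }\chi(\beta)=\psi(\beta)+(1-\beta)\psi'(\beta).$$

Put $a=v_t(b)$ and decompose
$$\sum_i\exp(\ell^i)\,e_t^{(i)}=\sum_i\exp\big(\min(\ell^i,a)\big)\,e^{(i)}_t+\int_a^\infty \exp(y)\sum_{i:\,\ell^i>y}e_t^{(i)}\,dy.$$
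Since $\min(\ell,a)\le b\ell+(1-b)a$, the first term has expected norm at most $Ne^{t\chi(b)+o(T)}$. Also $\chi(b)<\chi(b')$, because $d\chi=(1-\beta)\,d\psi'$. So with probability $1-e^{-cT}$ the norm of this term is below the total weight.

Let $\mathcal G_T$ be the intersection of these events over $t$ with the event of Lemma 3.10. Let $\bar e(y)$ be the plain average of $e^{(i)}_t$ over $\{i:\ell^i>y\}$, or zero if this set is empty. On $\mathcal G_T$,
$$|\hat e_t|\le1+\sup_{y\ge a}|\bar e(y)|.$$
The supremum is attained at $y=a$, or at the $(k+1)$-st largest log-weight $y_k$ for some $k\ge1$ with $y_k\in[a,v_t(2)]$.

Every level in $[a,v_t(2)]$ equals $v_t(\beta)$ for some $\beta\in[b,2]$. Given such a $y_k$, the best $k$ particles form an i.i.d. sample from $\pi_t^0(\cdot\mid\ell_t>y_k)$. By Lemma 3.9(b), their endpoints have mean of norm at most $K\Gamma_t$ and fourth central moment at most $K$. So $\bar e(y_k)$ has conditional fourth central moment at most $K/k^2$, which is summable in $k$. The same lemma and Jensen's inequality give $\mathbb E|\bar e(a)|^4\le K\Gamma_t^4$. Together these bounds prove the claim. ∎

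*Proof of Lemma 3.12.* Write $t_j=\lceil\tau_jT\rceil$ and $\beta_j=\beta(R/\tau_j)$. Consider a subsequence of horizons on which $\Gamma_{t_1},\Gamma_{t_2}$ are bounded and $\bar\nu_{t_j}^{\beta_j}\to\nu_j$ in $\mathcal W_2$. We first show that along it the conditional law of $(\hat e_{t_1},\hat e_{t_2})$ tends to $\mathsf D(\beta_1,\nu_1)\otimes\mathsf D(\beta_2,\nu_2)$.

*One time.* If $R/\tau_j>I$, Lemma 3.10 shows that $\hat e_{t_j}$ tends to the mean of $\nu_j$.

Otherwise, (5) and continuity give $\beta_{j,T}\to\beta_j<1$ such that $y_j=v_{t_j}(\beta_{j,T})$ satisfies $NF_{t_j}(y_j)=1$. By Lemma 3.8(b), $\nu_{t_j}^{\beta_{j,T}}\to\nu_j$. By Lemma 3.9(c), the $N$ independent points $(\ell^i-y_j,\,e^{(i)}_{t_j})$ converge, above each fixed level, to a Poisson process with intensity
$$\beta_je^{-\beta_jz}\,dz\otimes\nu_j.$$

The points below level $-z$ contribute little. By Lemma 3.9(b),
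$$N\pi^0_{t_j}\Big[\exp(\ell_{t_j}-y_j)(1+|e_{t_j}|);\ \ell_{t_j}\le y_j-z\Big]\le K\int_{-\infty}^{-z}e^{(1-\beta_{j,T})y}\,dy.$$
This tends to zero as $z\to\infty$, uniformly in large $T$. The exponentials of the limiting levels are distributed as $(\gamma_k^{-1/\beta_j})_k$. Hence $\hat e_{t_j}$ tends in law to $\mathsf D(\beta_j,\nu_j)$.

*Independence.* Only the case $1>\beta_1>\beta_2$ needs proof. By Lemma 3.9(a), the expected number of particles above both levels $y_1-z$ and $y_2-z$ is at most
$$O(\sqrt T)\cdot\pi_{t_2}^{\beta_{2,T}}(\ell_{t_1}>y_1-z).$$
Under this measure, Lemma 3.8 shows that $\ell_{t_1}$ has mean $t_1\psi'(\beta_2)+o(T)$ and variance $O(T)$. But $y_1=t_1\psi'(\beta_1)+o(T)$, and $\psi'(\beta_1)>\psi'(\beta_2)$. By Chebyshev's inequality, the expected number is $O(T^{-1/2})$.

So with high probability no particle appears in both truncated point processes. The Poisson limit theorem, applied on the disjoint union of the two spaces, gives independent limits.

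*Averaging over the noise.* A bound on $\Gamma_t$ confines $\bar\nu_t^\beta$ to a $\mathcal W_2$-compact set, by Lemma 3.8(a). The map $\nu\mapsto\mathsf D(\beta,\nu)$ is 1-Lipschitz for $\mathcal W_1$, and the variables $\Gamma_{t_j}$ are tight. Hence, for bounded continuous $f_1,f_2$,
$$\mathbb E\big[f_1(\hat e_{t_1})f_2(\hat e_{t_2})\mid\omega\big]-\prod_{j=1}^2\mathsf D(\beta_j,\bar\nu_{t_j}^{\beta_j})[f_j]\to0\quad\text{in probability.}$$
The two factors are fixed bounded functions of the i.i.d. sequence $\omega$, shifted by $t_1$ and $t_2$. The shift is mixing and $t_2-t_1\to\infty$, so the expectation of the product factorizes in the limit. ∎

### B.5 Gaussian Noise

*Proof of Corollary 3.7.* The tempered filter is the Kalman filter with sensor covariance $\Sigma/\beta$. So $\bar P^\beta=P_\beta$.

Let $s_j$ be the eigenvalues of the covariance of $(\Sigma^{-1/2}Cx_s)_{s\le t}$ with zero input. Put $L_t(\beta)=\frac12\sum_j\log(1+\beta s_j)$. The innovations formula gives $L_t/t\to L$. Computing the Gaussian divergence in each eigendirection,
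$$\mathbb E\,\mathrm{KL}(\pi_t^\beta\|\pi_t^0)=\frac12\sum_j\Big[\log(1+\beta s_j)-\frac{\beta(1-\beta)s_j}{(1+\beta s_j)^2}\Big]=L_t-\beta(1-\beta)(\beta L_t')'.$$

Next write $\nabla^2H_t^\beta=\mathbf A+\beta\mathbf C$, and let $\mathbf P$ be its inverse. The mean of $\pi_t^\beta$ is $-\mathbf P\nabla H_t^\beta(0)$. The vector $\nabla H_t^\beta(0)$ is centered, with covariance $\mathbf A+\beta^2\mathbf C$. So the mean has second moment
$$\mathbf P(\mathbf A+\beta^2\mathbf C)\mathbf P=\mathbf P+\beta(1-\beta)\mathbf P'.$$

In a complex neighborhood of any $\beta>0$, the function $L_t'/t$ and the last diagonal block of $\mathbf P$ are analytic and bounded uniformly in $t$. By Vitali's theorem, their derivatives converge along with them. This gives the formula for $J$, and
$$\mathbb E\big[\bar m^\beta(\bar m^\beta)^\top\big]=P_\beta+\beta(1-\beta)P_\beta'.$$
Substituting in (1) gives the formula for $\rho$. ∎
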